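Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# A short proof that the ROC convex hull is a nonparametric maximum likelihood estimator

**Abstract** Lim and Won (2012) identified the ROC convex hull (ROCCH) as the nonparametric maximum likelihood estimator (NPMLE) of a convex ROC curve when the false positive rates are held at their empirical values. This note gives a short elementary proof. The hull, formed at the thresholds that define the likelihood, is cut into pieces of equal height, one for each positive observation. The chords of a competing curve over these pieces bound the factors of the likelihood ratio, and the inequality of arithmetic and geometric means finishes the proof. Ties are allowed, as are vertical and horizontal edges, and the solution is unique at the thresholds. The same bound also solves the unconditional problem, in which both rates are estimated.

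**Keywords** ROC convex hull · ROC curve · NPMLE · Least concave majorant · Grenander estimator

## 1 Introduction

A binary classifier based on a score $X$ declares a subject positive when $X$ exceeds a threshold $c$. Let $S_{\mathrm{ND}}$ and $S_{\mathrm D}$ be the survival functions of $X$ in the negative (non-disease) and positive (disease) classes. The classifier then has false positive rate (FPR) $S_{\mathrm{ND}}(c)$ and true positive rate (TPR) $S_{\mathrm D}(c)$. As $c$ varies, this pair traces the receiver operating characteristic (ROC) curve. The empirical survival functions $\hat S_{\mathrm{ND}}$ and $\hat S_{\mathrm D}$ give finitely many such points. The upper boundary of their convex hull, running from $(0,0)$ to $(1,1)$, is the ROC convex hull (ROCCH) of Provost and Fawcett (2001).

Lim and Won (2012) show that the ROCCH is a nonparametric maximum likelihood estimator (NPMLE) of a convex¹ ROC curve. Their Theorem 1 treats the *conditional* problem, in which the FPRs are fixed at their empirical values. They pass to a geometric program and check, in four cases, that the hull is a fixed point of coordinate ascent. For the *unconditional* problem they combine results of Lloyd (2002) and Fawcett and Niculescu-Mizil (2007), while Tcheuko and Samuelson (2013) use Lagrange multipliers and pooling of adjacent categories. The unconditional problem is also known as estimation under a likelihood ratio order (Dykstra et al. 1995; Carolan and Tebbs 2005; Westling et al. 2023).

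The conditional problem is a grouped version of the monotone density problem of Grenander (1956), with an atom allowed at the origin; see Samworth (2025) for a survey. The shortest earlier proofs known to us come from that literature. They combine integration by parts, or a decomposition of monotone functions into indicators, with the concavity of the logarithm (van der Vaart 1998, Chap. 24; Groeneboom and Jongbloed 2014, Chap. 2). Another route is the theory of generalized isotonic regression (Robertson et al. 1988).

In this note we bound the likelihood ratio one observation at a time. The bound says only that a chord of a concave function is at least as steep as any tangent to its right. One use of the inequality of arithmetic and geometric means (AM–GM) then proves the theorem, and no result from the works above is needed.

Three familiar ideas enter. We describe the data by placement values (Pepe and Cai 2004), and we match observations to pieces of the hull by the usual quantile coupling. We also use that equal spacings have the largest product. This is the principle behind maximum spacing estimation (Cheng and Amin 1983; Ranneby 1984), which Shao (2001) applies to concave distribution functions. The theorems below are known. Our contribution is the chord argument, which we have not seen elsewhere.

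We first express the likelihood through the slopes of the curve (Sect. 2), then prove the conditional theorem (Sect. 3), and finally deduce the unconditional one (Sect. 4).

¹ As is customary in machine learning, an ROC *curve* is called convex when it is the graph of a concave function, possibly preceded by a vertical segment. For *functions* we keep the mathematical terminology.

## 2 Nonparametric likelihood of convex ROC curves

### 2.1 Likelihood

Suppose that $n_{\mathrm{ND}}\ge1$ negative and $n_{\mathrm D}\ge1$ positive scores are observed, with ties allowed. Thresholds $-\infty=z_0<z_1<\dots<z_l<z_{l+1}=\infty$ divide the line into cells $(z_{j-1},z_j]$. For $i=\mathrm{ND},\mathrm D$, let $d_{ij}$ be the number of class $i$ observations in cell $j$, and put $f_{ij}=S_i(z_{j-1})-S_i(z_j)$. With $0^0=1$, the likelihood is

$$
\mathcal L(S_{\mathrm{ND}},S_{\mathrm D})=\prod_{i=\mathrm{ND},\mathrm D}\ \prod_{j=1}^{l+1}f_{ij}^{\,d_{ij}}. \tag{1}
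$$

Convexity of the ROC curve orders the slopes $f_{\mathrm D,j}/f_{\mathrm{ND},j}$. We clear denominators so that vanishing masses are covered:

$$
f_{\mathrm D,j}\,f_{\mathrm{ND},j+1}\le f_{\mathrm D,j+1}\,f_{\mathrm{ND},j},\qquad j=1,\dots,l. \tag{2}
$$

The *unconditional NPMLE* maximizes (1) subject to (2), with all the distinct observed scores as thresholds. The *conditional NPMLE* maximizes (1) subject to (2) and $S_{\mathrm{ND}}=\hat S_{\mathrm{ND}}$, with thresholds at which the FPRs $a_j=\hat S_{\mathrm{ND}}(z_j)$ are distinct:

$$
1=a_0>a_1>\dots>a_l\ge a_{l+1}=0. \tag{3}
$$

Throughout, the ROCCH is formed from the points $(\hat S_{\mathrm{ND}}(z_j),\hat S_{\mathrm D}(z_j))$, $j=0,\dots,l+1$. The natural thresholds for the conditional problem are the distinct negative scores. They retain the highest empirical point at every FPR, so they give the ROCCH of the ungrouped data. We allow any thresholds satisfying (3).²

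Lim and Won (2012, problem (14)) state the conditional problem in variables $p_{\mathrm D,j}\in[0,1]$, with $S_{\mathrm D}(z_j)=\prod_{s\le j}p_{\mathrm D,s}$. Put $\hat p_{\mathrm{ND},j}=a_j/a_{j-1}$ for $j\le l$, and $p_{\mathrm D,l+1}=\hat p_{\mathrm{ND},l+1}=0$. With denominators cleared, their problem is

$$
\begin{aligned}
&\text{maximize}&&\prod_{j=1}^{l+1}\Bigl\{(1-p_{\mathrm D,j})\prod_{s<j}p_{\mathrm D,s}\Bigr\}^{d_{\mathrm D,j}}\\
&\text{subject to}&&(1-p_{\mathrm D,j})\,\hat p_{\mathrm{ND},j}(1-\hat p_{\mathrm{ND},j+1})\le p_{\mathrm D,j}(1-p_{\mathrm D,j+1})(1-\hat p_{\mathrm{ND},j}),\quad j=1,\dots,l.
\end{aligned} \tag{4}
$$

The expression in braces is $f_{\mathrm D,j}$, and multiplying the $j$th constraint by $a_{j-1}S_{\mathrm D}(z_{j-1})$ gives (2).

² The hull and the likelihood must be formed from the same grouping. For negative scores $1,3$, positive scores $2,4$ and thresholds $2,3$, the hull of the ungrouped data has conditional likelihood zero, whereas the maximum is positive.

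### 2.2 Slope formulation

Assume (3) and write $n=n_{\mathrm D}$. Represent a candidate $S_{\mathrm D}$ by the piecewise linear function $R:[0,1]\to[0,1]$ through the points $(a_j,S_{\mathrm D}(z_j))$, $j=0,\dots,l$, and through the origin if $a_l>0$. This function is nondecreasing, and (2) says exactly that it is concave. (If $a_l=0$, the last constraint holds automatically.) Let $R'$ denote its left derivative.

Give each positive observation in cell $j$ the *placement value* $t=a_{j-1}$. Its factor in (1) is $(a_{j-1}-a_j)R'(t)$ if $t>0$, and $R(0)$ if $t=0$. Order the placement values as $t_1\le\dots\le t_n$, and let $r$ be the number that equal zero. Up to a positive constant, the conditional likelihood is

$$
\ell(R)=R(0)^r\prod_{k=r+1}^nR'(t_k). \tag{5}
$$

The empirical ROC curve is the step function $\hat R(p)=\#\{k:t_k\le p\}/n$, which equals $\hat S_{\mathrm D}(z_j)$ at $a_j$ for $j\le l$. Let $\tilde R$ be its least concave majorant (LCM) on $[0,1]$. The graph of $\tilde R$, joined vertically to the origin, is the ROCCH. Thus $\tilde R\ge\hat R$, and $\tilde R$ is piecewise linear with all its vertices on the graph of $\hat R$, at abscissae among the $a_j$. It starts at $\tilde R(0)=r/n$. Being concave with maximum $\tilde R(1)=1$, it increases strictly until it reaches $1$.

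The values $\tilde S^{\mathrm{lcm}}_{\mathrm D}(z_j)=\tilde R(a_j)$, $j=0,\dots,l$, therefore define a candidate that is represented by $\tilde R$ and satisfies (2). Since $\tilde R(p)\ge p$, its multipliers $a_{j-1}\tilde S^{\mathrm{lcm}}_{\mathrm D}(z_{j-1})$, $j\le l$, are positive. Hence the ratios

$$
\tilde p_{\mathrm D,j}=\tilde S^{\mathrm{lcm}}_{\mathrm D}(z_j)\big/\tilde S^{\mathrm{lcm}}_{\mathrm D}(z_{j-1}),\qquad j=1,\dots,l,
$$

are well defined and feasible for (4).

## 3 Conditional NPMLE by a chord inequality

**Theorem 1** *Let the thresholds satisfy (3), and let $\tilde R$ be the LCM of the empirical ROC curve at these thresholds. Then $\tilde R$ is the unique maximizer of (5) among concave nondecreasing functions $R:[0,1]\to[0,1]$. Consequently, $\tilde S^{\mathrm{lcm}}_{\mathrm D}$ solves the conditional NPMLE problem, and $\{\tilde p_{\mathrm D,j}\}$ is the unique solution of (4).*

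*Proof* For $k=r,\dots,n$, let $u_k$ be the first point at which $\tilde R$ reaches height $k/n$, so that $0=u_r<\dots<u_n$.

Fix $k>r$. Since $\tilde R(t_k)\ge\hat R(t_k)\ge k/n$, we have $u_k\le t_k$. On the interval $(u_{k-1},t_k)$ we have $\hat R\le(k-1)/n<\tilde R$, so $\tilde R$ has no vertex there. This and the concavity of $R$ give, respectively,

$$
\tilde R'(t_k)=\frac{1/n}{u_k-u_{k-1}},\qquad R'(t_k)\le\frac{R(u_k)-R(u_{k-1})}{u_k-u_{k-1}}. \tag{6}
$$

Hence $\ell(R)/\ell(\tilde R)$ is the product of the $n$ nonnegative numbers

$$
\rho_k=\frac{R(0)}{\tilde R(0)}=\frac{nR(0)}{r}\quad(k\le r),\qquad
\rho_k=\frac{R'(t_k)}{\tilde R'(t_k)}\le n\{R(u_k)-R(u_{k-1})\}\quad(k>r).
$$

The bounds telescope:

$$
\sum_{k=1}^n\rho_k\le nR(u_n)\le nR(1). \tag{7}
$$

The $\rho_k$ thus have mean at most $1$, and AM–GM gives $\ell(R)\le\ell(\tilde R)$.

For uniqueness, note that equality forces every $\rho_k=1$. Then $R(0)\ge r/n$ and each increment $R(u_k)-R(u_{k-1})$ is at least $1/n$. As $R\le1$, it follows that $R(u_k)=k/n$ for $k=r,\dots,n$. The inequality in (6) is then tight, so $R$ is linear on each $[u_{k-1},u_k]$. Also $R=1$ on $[u_n,1]$, and therefore $R=\tilde R$. □

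Table 1 lists the quantities in the proof for the data of Fawcett and Niculescu-Mizil (2007), as tabulated by Lim and Won (2012). The thresholds are the negative scores $0.02,\ 0.18,\ 0.2,\ 0.3,\ 0.45,\ 0.7$, and we have $n=9$ and $r=2$. Observations that share a placement value receive consecutive pieces of one edge of the hull, so ties need no separate treatment.

**Table 1** Placement values, cut points and slopes of the hull

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Positive score | 0.9 | 0.8 | 0.6 | 0.55 | 0.5 | 0.4 | 0.35 | 0.27 | 0.1 |
| $t_k$ | 0 | 0 | 1/6 | 1/6 | 1/6 | 1/3 | 1/3 | 1/2 | 5/6 |
| $u_k$ | – | 0 | 1/18 | 1/9 | 1/6 | 1/4 | 1/3 | 1/2 | 5/6 |
| $\tilde R'(t_k)$ | – | – | 2 | 2 | 2 | 4/3 | 4/3 | 2/3 | 1/3 |

For comparison, the textbook argument for the Grenander estimator, which corresponds to $r=0$, establishes the chain

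$$
\int\log R'\,d\hat R\ \le\ \int\log R'\,d\tilde R\ \le\ \int\log\tilde R'\,d\tilde R\ =\ \int\log\tilde R'\,d\hat R .
$$

The first and last steps each require an integration by parts or a decomposition into indicators, with attention to infinite logarithms. The middle step is the information inequality. A variant of this argument verifies the first-order optimality condition, which is (7), by summation by parts or a mixture representation of $R'$.

The proof above uses the same two properties of the hull as these arguments: it majorizes $\hat R$, and it touches $\hat R$ at its vertices. However, (6) bounds each factor separately, so the step of transforming a sum or decomposing the competitor disappears. Zero slopes and the atom at the origin are handled within the same computation.

Now exchange the two classes and reverse the order of the cells. This preserves (1) and (2), and acts on the ROC space as the reflection $(x,y)\mapsto(1-y,1-x)$, which carries ROCCH to ROCCH. Theorem 1 thus gives the version with fixed TPRs (cf. Lim and Won 2012, Corollary 1).

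**Corollary 1** *Suppose that each of the cells $2,\dots,l+1$ contains a positive observation, and fix $S_{\mathrm D}=\hat S_{\mathrm D}$. Then (1) is maximized subject to (2) by taking $S_{\mathrm{ND}}(z_j)$, $j=1,\dots,l$, to be the least FPR at which the ROCCH attains the TPR $\hat S_{\mathrm D}(z_j)$.*

## 4 Unconditional NPMLE by the same inequality

The derivation of (7) did not use $R\le1$, and it used nothing about the $a_j$ except (3). We can therefore apply it with a different horizontal axis.

Let $z_1<\dots<z_l$ be all the distinct observed scores. Put $N=n_{\mathrm{ND}}+n_{\mathrm D}$ and $e_j=d_{\mathrm{ND},j}+d_{\mathrm D,j}$, so that $e_j\ge1$ for $j\le l$ and cell $l+1$ is empty. Let $b_j$ be the proportion of all $N$ scores that exceed $z_j$. The linear form $n_{\mathrm{ND}}x+n_{\mathrm D}y$ increases strictly from $0$ to $N$ along the ROCCH. Hence the ROCCH has exactly one point $(\tilde S_{\mathrm{ND}}(z_j),\tilde S_{\mathrm D}(z_j))$ with

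$$
n_{\mathrm{ND}}\tilde S_{\mathrm{ND}}(z_j)+n_{\mathrm D}\tilde S_{\mathrm D}(z_j)=Nb_j. \tag{8}
$$

These points lie in order along the hull, so they satisfy (2). They include every vertex, because the empirical points also satisfy (8). The polygon through them is therefore the ROCCH.

**Theorem 2** *With all the distinct observed scores as thresholds, $(\tilde S_{\mathrm{ND}},\tilde S_{\mathrm D})$ maximizes (1) subject to (2). Every maximizer agrees with it at the thresholds.*

*Proof* Take a feasible pair with positive likelihood. Following Dykstra et al. (1995) and Lloyd (2002), split its masses into a pooled mass and class shares:

$$
h_j=n_{\mathrm{ND}}f_{\mathrm{ND},j}+n_{\mathrm D}f_{\mathrm D,j}>0,\qquad \pi_{ij}=n_if_{ij}/h_j,\qquad j=1,\dots,l.
$$

Then $\sum_jh_j\le N$ and $\pi_{\mathrm{ND},j}+\pi_{\mathrm D,j}=1$. By (2), $\pi_{\mathrm D,j}$ is nondecreasing in $j$. Tildes denote the same quantities for $(\tilde S_{\mathrm{ND}},\tilde S_{\mathrm D})$, so (8) gives $\tilde h_j=e_j$.

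The invertible linear map $(x,y)\mapsto((n_{\mathrm{ND}}x+n_{\mathrm D}y)/N,\ y)$ fixes the diagonal and preserves each side of it. It therefore carries the ROCCH to the upper hull of the points $(b_j,\hat S_{\mathrm D}(z_j))$. This is the graph of the function $\tilde R$ of Sect. 2.2, with $b_j$ in place of $a_j$ and with $r=0$. Its slope on $[b_j,b_{j-1}]$, an interval of length $e_j/N$, is $N\tilde\pi_{\mathrm D,j}/n_{\mathrm D}$.

Apply (7) to the concave nondecreasing function $R$ with $R(0)=0$ and slopes $N\pi_{\mathrm D,j}/n_{\mathrm D}$ on these intervals. For $i=\mathrm D$ we obtain

$$
\sum_{j:\,d_{ij}>0}d_{ij}\,\frac{\pi_{ij}}{\tilde\pi_{ij}}\le\sum_{j=1}^le_j\pi_{ij}, \tag{9}
$$

where the denominators are positive by (6). Exchanging the classes and reversing the cells $1,\dots,l$ respects the construction (8), so (9) also holds for $i=\mathrm{ND}$.

An observation of class $i$ in cell $j$ contributes

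$$
\frac{f_{ij}}{\tilde f_{ij}}=\frac{h_j}{e_j}\cdot\frac{\pi_{ij}}{\tilde\pi_{ij}}
$$

to $\mathcal L(S_{\mathrm{ND}},S_{\mathrm D})/\mathcal L(\tilde S_{\mathrm{ND}},\tilde S_{\mathrm D})$, which is thus a product of $2N$ factors. The $N$ factors of the first kind sum to $\sum_jh_j\le N$. By (9), those of the second kind sum to at most $\sum_je_j=N$. AM–GM shows that the product is at most $1$.

Equality forces every factor to equal $1$. Then $h_j=e_j$, and $\pi_{ij}=\tilde\pi_{ij}$ for a class observed in cell $j$, hence for both classes. So $f_{ij}=\tilde f_{ij}$ for all $i$ and all $j\le l$. □

## 5 Conclusion

We have proved the conditional theorem of Lim and Won (2012) by cutting the ROCCH at equally spaced heights. The cut assigns one chord of any competing convex curve to each positive observation, and the rises of these chords add up to at most one. The factors of the likelihood ratio therefore have mean at most one, and hence product at most one. The same bound gives uniqueness at the thresholds and, applied once to each class, the unconditional NPMLE.
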